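\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{On the mean-field $GI/GI/1$ queue with bounded intensities: a short proof of existence and uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Veretennikov's mean-field $GI/GI/1$ queue, the intensities are averages of bounded Borel functions over the current distribution of the state. We give a short proof that the martingale problem for this queue has a solution, which is Markov and unique in distribution. Existence comes from a recursion that almost surely stops, and the rest from one Gronwall inequality. Neither continuity of the intensities nor a positive lower bound on them is needed.

\medskip
\noindent keywords: $GI/GI/1$; mean-field; existence; weak uniqueness; thinning

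\noindent MSC: 60K25; 60J25; 90B22
\end{abstract}

\section{Introduction}

A mean-field queue models one member of a large system of weakly interacting queues: its intensities depend on its state and on the distribution of that state. Veretennikov \cite{V} introduced such a version of $GI/GI/1$, with intensities that are bounded and linear in the distribution, and proved two theorems. For continuous intensities there is a Markov solution. The proof uses delayed approximations, Skorokhod's compactness lemma, and a quoted uniqueness theorem for the \emph{frozen} problem, in which the distributions inside the intensities are prescribed. For intensities bounded away from zero the solution is unique in distribution, by a change of measure. This lower bound excludes heavy tails, and \cite{V} expects that it can be relaxed. Here we prove both theorems without continuity and without the lower bound.

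Two general methods for such processes are known. The first solves the frozen problem, compares its solutions in total variation, and applies a fixed point theorem; see Graham \cite{G} and Monmarch\'e \cite[Proposition 2]{M}. It needs no lower bound either, so the weakening of the assumptions is to be expected. In \cite{M} solutions are defined by their construction, and uniqueness for a martingale problem would be a further step. The second method goes back to Wild \cite{W} and McKean \cite{McK}: a particle interacts with independent copies of itself, which form a finite random tree. The closest work to ours is that of Graham and M\'el\'eard \cite{GM}, who represent on such a tree a nonlinear process with bounded jump rates and motion between the jumps. Mach, Sturm and Swart \cite[Theorems 1 and 6]{MSS} and Fournier \cite{F} give recursive representations of marginal distributions.

Our existence proof takes its idea from the second method, together with Poisson thinning \cite{LS} and Tanaka's device \cite{T} of sampling the unknown distribution through marks in $[0,1]$. The uniqueness proof uses Duhamel's formula and the weighting of a solution by its past, as in the proof of \cite[Theorem 4.4.2]{EK}. None of these ideas is new; the contribution is the short argument to which they can be reduced.

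We take Tanaka's space of marks to be the probability space itself. One marked Poisson process then replaces the tree of processes, and its compensation formula gives both the finiteness of the recursion and the martingale property. One inequality then gives uniqueness of the marginals, uniqueness of the law of the process, and the Markov property. The frozen problem is not solved beforehand: it is a special case of the result. The proof uses no approximating processes, compactness, fixed point theorem, coupling or change of measure, and it quotes no theorem on martingale problems.

The Main section describes the model and then treats existence and uniqueness in turn. The compensation formula is recalled, with its proof, in the Appendix.

\section{Main section}

A state $X=(k,x,y)$ records the number $k$ of customers, the time $x$ since the last arrival, and the time $y$ already spent on the current service. We put $y=0$ when the system is empty, so the state space is the closed set
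\[
\mathcal X=\{(k,x,y):\ k=0,1,\ldots;\ x,y\ge0;\ y=0\text{ if }k=0\}\subset\mathbb R^3 .
\]
An arrival, a departure, and a period of length $u$ without jumps take $X$ to
\[
X^+=(k+1,0,y),\qquad X^-=(k-1,x,0),\qquad X+u=(k,\,x+u,\,y+u\,1(k>0)),
\]
respectively. For $k=0$ we set $X^-=X$, so that departures have no effect there.

\medskip
\noindent{\bf The assumptions}:
\begin{itemize}
\item[(A1)] The functions $\lambda^\pm(t,X,Y)\ge0$ on $[0,\infty)\times\mathcal X\times\mathcal X$ are bounded and Borel.
\item[(A2)] For a probability measure $\mu$ on $\mathcal X$, the intensities of arrivals $(+)$ and of service $(-)$ are
\[
\Lambda^\pm[t,X,\mu]=\int\lambda^\pm(t,X,Y)\,\mu(dY).
\]
\end{itemize}
These are the first two assumptions of \cite{V}. Its assumptions (A3) (continuity) and (A4) (the lower bound) are not made.

Fix $c>0$ with $\lambda^++\lambda^-\le c$. Let $\mathcal D$ be the class of bounded continuous functions on $\mathcal X$ with bounded continuous first derivatives in $(x,y)$ (in $x$ only, if $k=0$). For $g\in\mathcal D$ put
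\begin{align*}
Dg(X)&=\partial_xg(X)+1(k>0)\,\partial_yg(X),\\
B_tg(X,Y)&=\sum_\pm\lambda^\pm(t,X,Y)\bigl(g(X^\pm)-g(X)\bigr).
\end{align*}
Then $|B_tg|\le 2c\sup|g|$, and the generator of the queue is
\begin{align*}
L[t,X,\mu]g(X)&=Dg(X)+\sum_\pm\Lambda^\pm[t,X,\mu]\bigl(g(X^\pm)-g(X)\bigr)\\
&=Dg(X)+\int B_tg(X,Y)\,\mu(dY).
\end{align*}

A \emph{solution} is a jointly measurable $\mathcal X$-valued process $(X_t,\,t\ge0)$, adapted to some filtration $(\mathcal F_t)$, such that
\begin{equation}\label{mp}
M_t=g(X_t)-g(X_0)-\int_0^tL[s,X_s,\mu_s]g(X_s)\,ds,\qquad \mu_s=\mathrm{Law}(X_s),
\end{equation}
is an $(\mathcal F_t)$-martingale for every $g\in\mathcal D$. In the \emph{frozen} problem, $(\mu_s)$ is replaced by a given family $(\nu_s)$ of probability measures. So that the integral makes sense, the functions $\Lambda^\pm[s,X,\nu_s]$ are understood to be Borel in $(s,X)$. This holds whenever $s\mapsto\nu_s(A)$ is Borel for all Borel sets $A$.

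\subsection{Existence}

\begin{theorem}\label{thm1}
Assume (A1)--(A2), and let $\mu_0$ be any distribution on $\mathcal X$. Then \eqref{mp} has a Markov solution with initial distribution $\mu_0$ and with right-continuous piecewise linear paths. Moreover, for any given $(\nu_s)$ the frozen problem has a solution with initial distribution $\mu_0$, and this solution is unique in distribution.
\end{theorem}

The idea is as follows. At each point of a Poisson process the queue inspects a fresh independent copy of itself, sees it in some state $Y$, and jumps with probabilities $\lambda^\pm(t,X,Y)/c$. The copy has inspected copies of its own, but only finitely many are involved in all.

\medskip
\emph{Proof of Theorem \ref{thm1}.} {\bf 1. The jump rule.} For $u\in[0,1]$, writing $\lambda^\pm=\lambda^\pm(t,X,Y)$, let
\[
J(t,u,X,Y)=
\begin{cases}
X^+ & \text{if } cu<\lambda^+,\\
X^- & \text{if } \lambda^+\le cu<\lambda^++\lambda^-,\\
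X & \text{otherwise.}
\end{cases}
\]
This map is Borel, and
\begin{equation}\label{thin}
c\int_0^1\bigl(g(J(t,u,X,Y))-g(X)\bigr)\,du=B_tg(X,Y).
\end{equation}

Take $\Omega=[0,1]$ with its Borel sets and Lebesgue measure. Splitting the binary digits of $\omega$ gives countably many independent uniform variables. Hence $\Omega$ carries the following independent objects: a state $X_0$ with law $\mu_0$; a Poisson process $T_1,T_2,\ldots$ of rate $c$; and variables $U_i,\theta_i$, $i\ge1$, uniform on $[0,1]$. After a change on a null set, $0<T_1<T_2<\cdots\to\infty$ for every $\omega$. Note that \emph{each $\theta_i(\omega)$ is again a point of $\Omega$}.

Given a Borel function $\Phi:[0,\infty)\times\Omega\to\mathcal X$, define a right-continuous path as follows. It starts at $X_0$, follows the motion $u\mapsto X+u$ away from the times $T_i$, and at these times takes the values
\begin{equation}\label{rule}
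X_{T_i}=J\bigl(T_i,U_i,X_{T_i-},\Phi(T_i,\theta_i)\bigr).
\end{equation}
Thus $X_t(\omega)$ uses $\Phi$ only at the finitely many pairs $(T_i(\omega),\theta_i(\omega))$ with $T_i(\omega)\le t$. We shall choose $\Phi$ so that $\Phi(t,\cdot)=X_t$ a.s.\ for every $t$.

\medskip
{\bf 2. The recursion.} To count the copies, put $N_0=1$ and
\[
N_{n+1}(t,\omega)=\sum_{i:\,T_i(\omega)\le t}N_n\bigl(T_i(\omega),\theta_i(\omega)\bigr),
\qquad N=\sum_{n\ge0}N_n .
\]
These functions are Borel. By the compensation formula (Lemma \ref{comp} in the Appendix), $\mathbb EN_{n+1}(t,\cdot)=c\int_0^t\mathbb EN_n(s,\cdot)\,ds$. Therefore $\mathbb EN_n(t,\cdot)=(ct)^n/n!$, and
\begin{equation}\label{count}
\mathbb EN(t,\cdot)=e^{ct},\qquad
N(t,\omega)=1+\sum_{i:\,T_i(\omega)\le t}N\bigl(T_i(\omega),\theta_i(\omega)\bigr).
\end{equation}

Where $N=\infty$, put $\Phi=(0,0,0)$. Elsewhere define $\Phi$ by induction on the value of $N$. If $N(t,\omega)=n$, then by \eqref{count} we have $N<n$ at all the pairs needed to compute $X_t(\omega)$; for $n=1$ there are no such pairs. So $X_t(\omega)$ is already determined, and we set $\Phi(t,\omega)=X_t(\omega)$. By the same induction $\Phi$ is Borel on each set $\{N\le n\}$, and hence it is Borel.

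With this $\Phi$, Step 1 defines a path for every $\omega$, and $X_t(\omega)=\Phi(t,\omega)$ whenever $N(t,\omega)<\infty$. By \eqref{count} this has probability one. Consequently, for every $t$,
\begin{equation}\label{law}
\Phi(t,\cdot)\ \text{ has the law }\ \mu_t:=\mathrm{Law}(X_t)\ \text{ under Lebesgue measure.}
\end{equation}

\medskip
{\bf 3. The martingale property.} Let $\mathcal F_t$ be generated by $X_0$ and the points $(T_i,U_i,\theta_i)$ with $T_i\le t$. In \eqref{rule}, $\Phi$ is a fixed Borel function evaluated at $(T_i,\theta_i)$, so $X$ is adapted. For $g\in\mathcal D$, the function
\[
H(s,u,v)=g\bigl(J(s,u,X_{s-},\Phi(s,v))\bigr)-g(X_{s-}),\qquad s>0,\quad u,v\in[0,1],
\]
is bounded and predictable. Along every path,
\[
g(X_t)-g(X_0)-\int_0^tDg(X_s)\,ds=\sum_{i:\,T_i\le t}H(T_i,U_i,\theta_i).
\]
By Lemma \ref{comp}, this becomes a martingale after subtracting
\[
c\int_0^t\!\!\int_0^1\!\!\int_0^1H(s,u,v)\,du\,dv\,ds
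=\int_0^t\!\!\int B_sg(X_s,Y)\,\mu_s(dY)\,ds .
\]
The equality follows from \eqref{thin}, \eqref{law}, and $X_{s-}=X_s$ for almost all $s$. Thus $X$ is a solution.

\medskip
{\bf 4. The remaining claims.} Every solution is Markov by Theorem \ref{thm2} below, whose proof does not use Theorem \ref{thm1}. Given $(\nu_s)$, the functions
\[
\tilde\lambda^\pm(t,X,Y)=\Lambda^\pm[t,X,\nu_t]
\]
satisfy (A1) and do not depend on $Y$. Problem \eqref{mp} for $\tilde\lambda^\pm$ is exactly the frozen problem. So the latter has a solution by Steps 1--3, and it is unique in distribution by Theorem \ref{thm2}. \hfill$\square$

\subsection{Weak uniqueness}

\begin{theorem}\label{thm2}
Assume (A1)--(A2). Any two solutions of \eqref{mp} with the same initial distribution have the same finite-dimensional distributions, and hence the same law. Every solution is Markov with respect to its filtration.
\end{theorem}

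Heavy tails are allowed. For example, $\lambda^-(t,X,Y)=a(Y)/(1+y)$, where $X=(k,x,y)$, is admissible for any bounded Borel $a\ge0$. For constant $a>0$ the service times then have the Pareto tail $(1+y)^{-a}$.

The theorem also covers queues specified through their numbers $K^\pm_t$ of arrivals and departures, with compensators $C^+_t=\int_0^t\Lambda^+\,ds$ and $C^-_t=\int_0^t1(k>0)\Lambda^-\,ds$. Such a queue is a solution, because
\[
M_t=\sum_\pm\int_0^t\bigl(g((X_{s-})^\pm)-g(X_{s-})\bigr)\,d(K_s^\pm-C_s^\pm).
\]

For a finite signed measure $m$ on $\mathcal X$, write $m(g)=\int g\,dm$ and let $\|m\|$ be its total variation. Since $C_c^\infty(\mathbb R^3)$ is dense in the separable space $C_0(\mathbb R^3)$, there is a countable set $\mathcal G\subset C_c^\infty(\mathbb R^3)$ of functions with $|g|\le1$ such that $\|m\|=\sup_{g\in\mathcal G}m(g)$ for all $m$.

Both claims of the theorem follow from one lemma.

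\begin{lemma}\label{key}
Assume (A1)--(A2). Let $X^1,X^2$ be solutions with the same initial distribution, possibly on different spaces. Let $s\ge0$, let $\eta^j$ be $\mathcal F^j_s$-measurable with $0\le\eta^j\le1$, and put
\[
\rho^j_t(A)=\mathbb E\bigl[\eta^j\,1(X^j_t\in A)\bigr],\qquad j=1,2.
\]
If $\rho^1_s=\rho^2_s$, then $\rho^1_t=\rho^2_t$ for all $t\ge s$.
\end{lemma}

\emph{Proof.} Let $m_t=\rho^1_t-\rho^2_t$ and $\mu^j_t=\mathrm{Law}(X^j_t)$. Subtract the two identities $\mathbb E[\eta^j(M^j_t-M^j_s)]=0$. Since $m_s=0$, for $f\in\mathcal D$ and $t\ge s$ we get
\begin{equation}\label{fw}
m_t(f)=\int_s^t a_r(f)\,dr,\qquad a_r(f):=m_r(Df)+q_r(B_rf),
\end{equation}
where
\[
q_r=\rho^1_r\otimes\mu^1_r-\rho^2_r\otimes\mu^2_r
=m_r\otimes\mu^1_r+\rho^2_r\otimes(\mu^1_r-\mu^2_r).
\]
In particular, $\|q_r\|\le\|m_r\|+\|\mu^1_r-\mu^2_r\|$.

We remove the term with $D$ by moving the test function along the linear motion. Fix $t\ge s$ and $g\in\mathcal G$, and put $g_r(X)=g(X+(t-r))$ for $s\le r\le t$. For each fixed $k$ this is a translate of a smooth function. So $g_r$ and $Dg_r$ belong to $\mathcal D$, and
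\[
g_r=g+\int_r^tDg_v\,dv,\qquad Dg_r=Dg+\int_r^tD(Dg_v)\,dv.
\]
All integrands here and below are bounded and jointly measurable, so Fubini's theorem applies. It gives $a_r(g_r)=a_r(g)+\int_r^ta_r(Dg_v)\,dv$. Integrate this over $r$, and use \eqref{fw} for $f=g$ and for $f=Dg_v$:
\[
\int_s^ta_r(g_r)\,dr
=m_t(g)+\int_s^t\!\!\int_s^va_r(Dg_v)\,dr\,dv
=m_t(g)+\int_s^tm_v(Dg_v)\,dv .
\]
By the definition of $a_r$, the last integral also occurs on the left. Cancelling it leaves
\[
m_t(g)=\int_s^tq_r(B_rg_r)\,dr .
\]
Since $|B_rg_r|\le2c$, the supremum over $g\in\mathcal G$ gives
\begin{equation}\label{gr}
\|m_t\|\le2c\int_s^t\bigl(\|m_r\|+\|\mu^1_r-\mu^2_r\|\bigr)\,dr,\qquad t\ge s.
\end{equation}
The norms are at most $2$, and they are measurable in $r$ because $\mathcal G$ is countable.

Apply \eqref{gr} first with $s=0$ and $\eta^1=\eta^2=1$, which is allowed since $\mu^1_0=\mu^2_0$. Then $m_r=\mu^1_r-\mu^2_r$, and Gronwall's lemma gives $\mu^1_r=\mu^2_r$ for all $r$. In the general case the second norm under the integral in \eqref{gr} therefore vanishes, and Gronwall's lemma gives $m_t=0$. \hfill$\square$

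\medskip
\emph{Proof of Theorem \ref{thm2}.} Let $0=t_0<t_1<\cdots$. Suppose that the vectors $V^j=(X^j_{t_0},\ldots,X^j_{t_n})$, $j=1,2$, have the same law, as they do for $n=0$. For a Borel set $C\subset\mathcal X^{n+1}$, Lemma \ref{key} applies with $s=t_n$ and $\eta^j=1(V^j\in C)$. It shows that $\mathbb P(V^j\in C,\ X^j_{t_{n+1}}\in A)$ does not depend on $j$. By induction, all finite-dimensional distributions agree.

Now let $X$ be a solution and $F\in\mathcal F_s$. Lemma \ref{key} applies with $X^1=X^2=X$, $\eta^1=1_F$ and $\eta^2=\mathbb P(F\mid X_s)$. So, for bounded Borel $f$ and $t\ge s$,
\[
\mathbb E\bigl[1_Ff(X_t)\bigr]
=\mathbb E\bigl[\mathbb P(F\mid X_s)f(X_t)\bigr]
=\mathbb E\bigl[1_F\,\mathbb E(f(X_t)\mid X_s)\bigr].
\]
Hence $\mathbb E(f(X_t)\mid\mathcal F_s)=\mathbb E(f(X_t)\mid X_s)$, which is the Markov property. \hfill$\square$

\section*{Appendix}

The compensation formula is classical; see, e.g., \cite[Ch.~VIII]{B}. It was used above with $Z_i=(U_i,\theta_i)$.

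\begin{lemma}\label{comp}
Let $X_0$, a Poisson process $(T_i)$ of rate $c$, and variables $Z_1,Z_2,\ldots$ uniform on $[0,1]^2$ be independent. Let $\mathcal F_t$ be generated by $X_0$ and the points $(T_i,Z_i)$ with $T_i\le t$. Let $H(s,z)$, $s>0$, be predictable, that is, measurable for the product of the predictable $\sigma$-field in $(\omega,s)$ and the Borel $\sigma$-field in $z$. Put
\[
S_t=\sum_{i:\,T_i\le t}H(T_i,Z_i),\qquad R_t=c\int_0^t\!\!\int_{[0,1]^2}H(s,z)\,dz\,ds .
\]
If $H\ge0$, then $\mathbb ES_t=\mathbb ER_t$. If $H$ is bounded, then $S_t-R_t$ is a martingale.
\end{lemma}

\emph{Proof.} Let $H=1_F\,1_{(a,b]}(s)\,1_A(z)$ with $0\le a<b\le t$ and $F\in\mathcal F_a$. The number of points $(T_i,Z_i)$ in $(a,b]\times A$ is independent of $\mathcal F_a$ and has mean $c(b-a)|A|$. So $\mathbb ES_t=\mathbb ER_t$ for this $H$. Each side is the integral of $H$ against a finite measure on $\Omega\times(0,t]\times[0,1]^2$. These two measures agree on a generating $\pi$-system containing the whole space, so they are equal. This gives $\mathbb ES_t=\mathbb ER_t$ for all non-negative or bounded predictable $H$. Replacing a bounded $H$ by $1_F\,1_{(a,t]}(s)H$ gives the martingale property. \hfill$\square$

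\end{document}
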